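# Cycles, compactness and Ekeland's variational principle for vector optimization with variable ordering structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ekeland's principle yields almost stationary points without compactness. We ask when this remains true under a variable ordering structure if neither transitivity nor the existence of approximate solutions is assumed. We consider finitely many objectives and continuously varying convex cones that contain a common solid cone. A local Ekeland principle holds for all bounded Lipschitz objectives iff there is no closed improving curve (cycle), and with two objectives there never is one. For uniformly differentiable objectives on closed bounded convex sets, the principle also survives topologically essential cycles.

The main result is a converse. If some outcome has one cycle above it and one below it, then every noncompact closed bounded convex subset of a Banach space carries a Lipschitz objective without almost stationary points. Three objectives suffice, and in Hilbert spaces they can be chosen smooth. Under the same hypothesis, finding an almost stationary point on a Euclidean ball takes exponentially many evaluations in the dimension. For structures that are monotone in the perturbation direction, and for $C^1$ fields of half-spaces, these results form a dichotomy.

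**Key Words:** Vector optimization, Variable ordering structure, Ekeland's variational principle, Nontransitive preference, Compactness, Oracle complexity.

**Mathematics subject classifications:** 90C29, 49J53, 58E30, 90C60.

## 1 Introduction

A function that is bounded from below has approximate minimizers, and Ekeland's variational principle [10] turns them into exact minimizers of slightly perturbed functions. Completeness can therefore replace compactness when one looks for points that almost satisfy optimality conditions. Under a variable ordering structure the first step is already in doubt, because a nontransitive preference need not have approximate solutions.

The following assumptions are in force throughout.

**(A1)** $X$ is a Banach space, $\Omega\subset X$ is nonempty and closed, and $f:X\to\mathbb R^m$ is continuous and bounded on $\Omega$.

**(A2)** Each $C(y)$, $y\in\mathbb R^m$, is a closed convex cone different from $\mathbb R^m$. The vector $k^0$ is an interior point of $P:=\bigcap_y C(y)$, and the function
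$$\varphi(y,v):=\inf\{t\in\mathbb R\mid tk^0-v\in C(y)\}$$
is continuous.

We study the problem
$$\text{minimize } f(x)\ \text{ subject to } x\in\Omega\ \text{ with respect to } C.\tag{VVOP}$$

The principles of Bao, Eichfelder, Soleimani and Tammer [3] start from a given $\varepsilon k^0$-minimal or $\varepsilon k^0$-nondominated solution. In the first case they require an inclusion between the cones at nearby points. In the second case their conclusion concerns a scalarized problem, as does the recent principle of Durea, Günther, Strugariu and Tammer [9]. The principle in [4] rests on transitivity, and further sufficient conditions are given in [5].

Our goal is to find out which ordering structures allow completeness to replace compactness. The answer involves *cycles*, that is, closed curves $\gamma$ with $\gamma'\in-\operatorname{int}C(\gamma)$.

1. A local Ekeland principle holds for all bounded Lipschitz objectives iff there is no cycle (Theorem 3.1). It yields points that are both locally minimal and locally nondominated for the perturbed vector problem. There is no cycle if $m\le2$.
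2. For bounded convex $\Omega$ and uniformly differentiable $f$, it suffices that no cycle can be contracted within the union of the improving curves between cycles (Theorem 3.4).
3. Suppose that both $p+\operatorname{int}P$ and $p-\operatorname{int}P$ contain a cycle for some $p$. Then a closed bounded convex set has almost stationary points for all Lipschitz objectives iff it is compact (Theorem 4.2). This is the main result. On Euclidean balls, finding such points takes exponentially many evaluations (Theorem 5.2).

If $C$ is monotone along $k^0$ or is a $C^1$ field of half-spaces, then either the first or the third situation occurs (Corollary 4.5). Our positive conclusions are local, and we use solid cones in $\mathbb R^m$. They therefore complement the theorems of [3] and do not contain them.

Several ingredients come from other areas. Cycles of half-space fields are the Ville cycles of consumer theory [15]. The alternative between cycles and Lyapunov functions behind Theorem 3.1 is familiar for cone fields [6, 19], and cyclic conditions were used for Ekeland's principle in [8]. Theorem 4.2 is modelled on the theorem of Lin and Sternfeld [16] that every noncompact closed convex set has a Lipschitz self-map without approximate fixed points. Such a map can be chosen freely, whereas here the descent directions must come from finitely many scalar functions and a prescribed ordering. The tube with a reversed flow around it goes back to [14], with a Euclidean version in [18]. The random chain argument in Section 5 follows the pattern of [7].

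Section 2 fixes the solution concepts. Section 3 contains the variational principles and Section 4 the converse. Section 5 treats necessary optimality conditions.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B(y,r)$ for closed balls. By [12, Theorem 2.3.1 and Corollary 2.3.5], $\varphi(y,\cdot)$ is finite and sublinear, and
$$\varphi(y,v+tk^0)=\varphi(y,v)+t.$$
It is nonpositive exactly on $-C(y)$ and negative exactly on $-\operatorname{int}C(y)$. Let $\varphi_P$ be the corresponding functional of $P$. For some $L>0$,
$$\varphi(y,v)\le\varphi_P(v)\le L|v|,\tag{1}$$
so $\varphi(y,\cdot)$ is $L$-Lipschitz. For $y$ in a fixed bounded set, continuity gives a nondecreasing $\omega$ with $\omega(0+)=0$ and
$$|\varphi(y,v)-\varphi(y',v)|\le\omega(|y-y'|)\,|v|.\tag{2}$$

**Theorem 2.1** ([10]). *Let $S\subset X$ be closed, let $u:S\to\mathbb R$ be lower semicontinuous and bounded from below, and let $\bar x\in S$ and $\delta>0$. There is $x\in S$ with $u(x)+\delta\|x-\bar x\|\le u(\bar x)$ and $u(x')+\delta\|x'-x\|>u(x)$ for all $x'\in S\setminus\{x\}$.*

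As in [3], $\bar x\in\Omega$ is *$\varepsilon k^0$-minimal* iff no $x\in\Omega$ satisfies
$$f(\bar x)-\varepsilon k^0-f(x)\in C(y)\setminus\{0\}$$
with $y=f(\bar x)$. Taking $y=f(x)$ instead defines *$\varepsilon k^0$-nondominated* solutions. Exact solutions correspond to $\varepsilon=0$.

We call $f$ *Lipschitz* if it is Lipschitz on $\Omega$ and locally Lipschitz on $X$. We call it *uniformly differentiable* if, in addition, it is $C^1$ and $Df$ is bounded and uniformly continuous on $\Omega$. For Lipschitz $f$ put
$$f^\circ(x;w):=\limsup_{x'\to x,\ t\downarrow0}\varphi\Big(f(x),\frac{f(x'+tw)-f(x')}{t}\Big).$$
If $f$ is $C^1$, this equals $\varphi(f(x),Df(x)w)$.

**Definition 2.2.** (a) A point $x\in\Omega$ is a *$\delta$-Ekeland point* iff there is $r>0$ such that
$$\varphi(y,f(x')-f(x))+\delta\|x'-x\|>0$$
whenever $x'\in\Omega$, $0<\|x'-x\|<r$ and $|y-f(x)|<r$.

(b) Let $\Omega$ be bounded and convex and $f$ be Lipschitz. A point $x\in\Omega$ is *$\varepsilon$-stationary* iff $f^\circ(x;z-x)\ge-\varepsilon$ for all $z\in\Omega$.

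A $\delta$-Ekeland point $x$ is both a local minimal and a local nondominated solution for the perturbed objective $f+\delta\|\cdot-x\|k^0$. Condition (b) is an $\varepsilon$-Kolmogorov condition.

**Lemma 2.3.** *Let $\Omega$ be convex with finite diameter $\Delta$, and let $f$ be Lipschitz.*

(a) *A local minimal or local nondominated solution $x$ for $f+\delta\|\cdot-x\|k^0$ is $\delta\Delta$-stationary for $f$.*

(b) *If $\varepsilon k^0$-minimal or $\varepsilon k^0$-nondominated solutions exist for every $\varepsilon>0$, then so do $\varepsilon$-stationary points.*

(c) *If $f$ is uniformly differentiable and has $\varepsilon$-stationary points for every $\varepsilon>0$, then it has $\delta$-Ekeland points for every $\delta>0$.*

(d) *If $\Omega$ is compact, there is a $0$-stationary point.*

*Proof.* (a) Suppose that $f^\circ(x;z-x)<-\delta\Delta$. For small $t>0$, the increment of the perturbed objective from $x$ to $x+t(z-x)$ then lies in $-\operatorname{int}C(y)$ for all $y$ in a fixed neighborhood of $f(x)$. This excludes both kinds of solution.

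(b) Let $\bar x$ be such a solution and $u:=\varphi(f(\bar x),f(\cdot)-f(\bar x))$. By (2), $u\ge-o(\sqrt\varepsilon)$ on $\Omega\cap B(\bar x,\sqrt\varepsilon)$. Theorem 2.1 gives $x$ with $\|x-\bar x\|\le\sqrt\varepsilon/2$ and $u(x')-u(x)\ge-o(1)\|x'-x\|$ on this set. By subadditivity and (2), $x$ is $o(1)$-stationary as $\varepsilon\to0$.

(c) Let $\bar x$ be $\varepsilon$-stationary. Apply Theorem 2.1 to $f^\circ(\bar x;\cdot-\bar x)$ and use subadditivity. We obtain $x\in\Omega\cap B(\bar x,\sqrt\varepsilon)$ with
$$\varphi(f(\bar x),Df(\bar x)(x'-x))\ge-\sqrt\varepsilon\|x'-x\|\qquad(x'\in\Omega).$$
If $\|x'-x\|$ and $|y-f(x)|$ are less than $\sqrt\varepsilon$, the left side differs from $\varphi(y,f(x')-f(x))$ by $o(1)\|x'-x\|$. Take $\varepsilon$ small.

(d) As for Clarke's derivative, $f^\circ(x;z-x)$ is upper semicontinuous in $x$, convex in $z$, and zero for $z=x$. For such a function on a compact convex set, Ky Fan's inequality [11] gives an $x$ at which it is nonnegative for all $z$. □

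**Definition 2.4.** A piecewise $C^1$ curve $\gamma$ on a nondegenerate compact interval is *improving* iff $\varphi(\gamma,\gamma')<0$ everywhere, including one-sided derivatives. A closed improving curve is a *cycle*.

By convexity of $\varphi(y,\cdot)$ and (2), fine inscribed polygons and fine periodic mollifications of a cycle are again cycles. We may therefore take cycles to be polygonal, or smooth and periodic.

## 3 Variational principles for (VVOP)

We begin with arbitrary closed feasible sets.

**Theorem 3.1** (Variational principle, arbitrary feasible sets). *The following are equivalent.*

(a) *$C$ has no cycle.*

(b) *For all $X,\Omega,f$ as in (A1) and all $\delta>0$, there are $x\in\Omega$ and $r>0$ such that*
$$\varphi(y,f(x')-f(x))+\delta\big(\|x'-x\|+|f(x')-f(x)|\big)>0\tag{3}$$
*whenever $x'\in\Omega\setminus\{x\}$, $|f(x')-f(x)|<r$ and $|y-f(x)|<r$.*

(c) *For all $X,\Omega,f$ as in (A1) with $f$ Lipschitz, there are $\delta$-Ekeland points for every $\delta>0$.*

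*Proof.* Assume (a) and, without loss of generality, $\delta\le L$. Use (2) on $K:=\operatorname{cl}f(\Omega)$ and choose $r$ with $\omega(5r)\le\delta/4$. Call $(y,y')\in K^2$ a *step* if
$$|y'-y|<r,\qquad \varphi(y,y'-y)<-\tfrac\delta2|y'-y|.$$

Consider a chain of steps from $a$ to $b$ with total length in $[r,2r]$. Subadditivity gives $\varphi(y,b-a)\le-\delta r/4$ for $y\in B(a,3r)$. With $\rho:=\delta r/(8L)$, every segment from $a$ to a point of $B(b,\rho)$ is therefore improving.

Cut an arbitrary chain into such blocks and a remainder shorter than $r$. If two block endpoints $a_i,a_j$ with $i<j$ were within distance $\rho$, the polygon $a_i,\dots,a_{j-1},a_i$ would be a cycle. Since $K$ is compact, the lengths of all chains are bounded.

Let $u(y)\ge0$ be the supremum of the lengths of chains starting at $y$. It is lower semicontinuous because the steps form an open subset of $K^2$. Each step satisfies $u(y)\ge u(y')+|y'-y|$. Theorem 2.1 gives $x\in\Omega$ with
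$$u(f(x'))+(\delta/L)\|x'-x\|>u(f(x))\qquad(x'\in\Omega\setminus\{x\}).$$
If (3) failed for some $x'$ and $y$, then $(f(x),f(x'))$ would be a step by (2). Its length would be at least $(\delta/L)\|x'-x\|$ by (1). This contradiction proves (b).

To obtain (c), apply (b) with $\delta/(1+\operatorname{Lip}f)$. Finally, a smooth periodic cycle, taken as the objective on $X=\Omega=\mathbb R$, violates (c) for small $\delta$. □

**Proposition 3.2.** *If $m\le2$, then $C$ has no cycle.*

*Proof.* The case $m=1$ is clear. Let $m=2$ and take a polygonal cycle. No segment is improving in both directions, so after subdivision at its self-intersections the cycle contains a simple improving polygon. At a vertex $y$, every direction swept while turning from the incoming to the outgoing edge satisfies $\varphi(y,\cdot)<0$. The total turning is $\pm2\pi$, so the direction of $k^0$ occurs. This contradicts $\varphi(y,k^0)=1$. □

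Convexity of the feasible set can compensate for cycles, even without compactness.

**Definition 3.3.** The *core* $V$ of $C$ is the union of all improving curves that start on a cycle and end on a cycle.

**Theorem 3.4** (Variational principle, convex feasible sets). *Suppose that no cycle is null-homotopic in $V$. Let $\Omega$ be bounded and convex and $f$ be uniformly differentiable. Then there are $\delta$-Ekeland points for every $\delta>0$.*

*Proof.* Otherwise, by Lemma 2.3(c), there is no $\varepsilon$-stationary point for some $\varepsilon>0$. The function $\Phi(x,z):=f^\circ(x;z-x)$ is uniformly continuous and is convex in $z$. A partition of unity gives a continuous $g:\Omega\to\Omega$ with $\Phi(x,g(x))<-\varepsilon$. Choose $\sigma>0$ such that
$$\Phi(x',g(x))<-\varepsilon/2\quad\text{for }\|x'-x\|\le\sigma.$$

Let $\Delta:=\operatorname{diam}\Omega$ and fix $t\in(0,1)$ with $t\Delta\le\sigma$. A *successor* of $x$ is a point $x+t(z-x)$ with $z\in\Omega$ and $\Phi(x,z)<-\varepsilon/2$. The successors of $x$ form a convex set containing $T(x):=x+t(g(x)-x)$. Put $\rho:=t\varepsilon/(8L)$. If $t$ is small, every successor $x'$ of every $x$ has two properties.

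(i) All segments from $B(f(x),\rho)$ to $B(f(x'),\rho)$ are improving. Indeed, along them $\varphi$ is at most $-t\varepsilon/2+2L\rho+o(t)<0$.

(ii) On $[x,x']$, the map $f$ differs from its affine interpolant by less than $\rho/2$.

Choose $n$ so that among any $n$ points of $f(\Omega)$ two are within distance $\rho$. By (i), one of the values of $f$ at any $n$ consecutive successors lies on a cycle. Let $\Omega_n$ be the set of all $n$-th successors. A point of $\Omega_n$ is preceded by such a sequence, and its $T$-orbit provides another one after it. Hence (i) gives
$$B(f(x),\rho)\subset V\qquad(x\in\Omega_n).\tag{4}$$

For a parametrized polygon $c$ in $\Omega$, define $Sc$ as follows. Divide every edge longer than $\sigma$ into $M:=\lceil\Delta/\sigma\rceil$ equal parts, apply $T$ to all vertices, and interpolate linearly. By the choice of $\sigma$, each $Sc(s)$ is a successor of $c(s)$. So is every point between $Sc(s)$ and $T(c(s))$. It follows that
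$$T^{n-i}\circ S^ic\quad\text{and}\quad T^{n-i-1}\circ S^{i+1}c$$
are homotopic in $\Omega_n$ for $0\le i<n$, with fixed endpoints. If $c$ is closed, then $T^n\circ c$ is null-homotopic in $\Omega_n$ because $\Omega$ is convex. Thus $f\circ S^nc$ is null-homotopic in $V$.

Fix $x_0\in\Omega$ and put $x_j:=T^j(x_0)$. The paths $c_j:=S^n[x_0,x_j]$, parametrized on $[0,1]$, are $\Delta M^n$-Lipschitz. By the Arzelà–Ascoli theorem there are $i<j$ with $\sup|f\circ c_i-f\circ c_j|<\rho/2$.

Take for $c$ the closed polygon $x_0,x_i,x_{i+1},\dots,x_j,x_0$. The edges of the orbit have length at most $\sigma$, so $S$ merely shifts them. Thus $S^nc$ consists of $c_i$, the polygon $x_{i+n},\dots,x_{j+n}$, and the reverse of $c_j$. In $f\circ S^nc$, replace the last part by the reverse of $f\circ c_i$ and the middle part by the polygon
$$\gamma:\quad f(x_{i+n}),\dots,f(x_{j+n-1}),\,f(x_{i+n}).$$
By (ii), no point moves by more than $\rho$. By (4), the new loop, and hence $\gamma$, is null-homotopic in $V$. But $\gamma$ is a cycle by (i), a contradiction. □

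**Example 3.5.** Theorem 3.4 applies to some structures with cycles. Write $y=(y',y_3)\in\mathbb R^3$, let $\vartheta$ be the polar angle of $y'$, and let $k^0=e_3$. Let $Q$ be the closed $1$-neighborhood of the circle $\{|y'|=4,\ y_3=0\}$. Choose a smooth $b:\mathbb R^3\to[0,0.9]$ that is supported in $Q$ and equals $0.9$ on this circle. Then
$$\varphi(y,v)=v_3+(1-b(y))|v'|+b(y)\,d\vartheta(y')v'$$
defines pointed cones satisfying (A2), and the clockwise circle is a cycle.

Outside $Q$, improving curves satisfy $\dot y_3<-|\dot y'|$. So every cycle meets $Q$, and an excursion from $Q$ to $Q$ has horizontal length at most $2$. Hence $V\subset\{|y'|\ge1\}$. In this region $\varphi(y,v)\ge v_3+d\vartheta(y')v'$. Every cycle therefore has nonzero winding number about the vertical axis and is not null-homotopic in $V$.

## 4 A converse for noncompact convex sets

**Definition 4.1.** The structure $C$ has *separated cycles* iff there are $p\in\mathbb R^m$ and cycles $\gamma_-\subset p-\operatorname{int}P$ and $\gamma_+\subset p+\operatorname{int}P$.

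**Theorem 4.2.** *Let $C$ have separated cycles and let $\Omega$ be bounded and convex. Then every Lipschitz objective has $\varepsilon$-stationary points for all $\varepsilon>0$ iff $\Omega$ is compact.*

*More precisely, if $\Omega$ is not compact, there are a Lipschitz $f$ and $\varepsilon_0>0$ such that*
$$\forall x\in\Omega\ \ \exists z\in\Omega:\qquad f^\circ(x;z-x)<-\varepsilon_0.\tag{5}$$
*If $X$ is a Hilbert space, $f$ can be chosen $C^\infty$ with every derivative bounded on bounded sets.*

The proof uses an infinite curve in $\Omega$. On the curve, $f$ runs around $\gamma_-$. Just outside a thin tube around it, $f$ improves in the direction of the curve's base point, using $\gamma_+$ on the distant parts. Everywhere else, $f$ improves along the straight line to the base point.

Fix an even smooth function $\beta$ that vanishes outside $(-3/2,3/2)$ and satisfies $\beta(0)=1$ and $\beta'<0$ on $(0,3/2)$. Put $\kappa:=(\beta(1/2)-\beta(3/4))/6$. Suppose that $v_j\in X$ and $v_j^*\in X^*$, $j\in\mathbb Z$, have norms at most $A$ and satisfy
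$$\langle v_i^*,v_j\rangle=\delta_{ij}\ \text{ if }|i-j|\le3\text{ or }ij=0,\qquad|\langle v_i^*,v_j\rangle|\le\kappa\ \text{ otherwise}.\tag{6}$$
Let $c_0:=h:=\tanh$, $c_{\pm1}:=0$, and $c_j(t):=\beta(t-j)$ for $|j|\ge2$. At each $t$, at most three of the $c_j$ with $j\ne0$ are nonzero. Define
$$\Gamma(t):=\sum_jc_j(t)v_j,\qquad\Gamma^*(t):=\sum_jc_j'(t)v_j^*,\qquad\xi(x):=\langle v_0^*,x\rangle.$$

**Lemma 4.3.** *There are $\rho\in(0,\kappa/A]$ and a smooth function $\theta$ on the open $\rho$-neighborhood $U$ of $\Gamma(\mathbb R)$, with bounded derivatives of every positive order, such that $\theta(\Gamma(t))=t$. With $\nu(x):=x-\Gamma(\theta(x))$, the following hold.*

(a) *If $|\theta(x)|<1/2$, then $h(\theta(x))=\xi(x)$ and $\nu(x)=x-\xi(x)v_0$.*

(b) *If $\|\nu(x)\|\le2\eta$, $\tau:=\eta^{2/3}$ and $w:=\Gamma(\theta(x)\pm\tau)-x$, then, as $\eta\downarrow0$,*
$$w=\pm\tau\Gamma'(\theta)+o(\tau),\qquad D\theta(x)w=\pm\tau+o(\tau),\qquad D\nu(x)w=-\nu(x)+o(\eta).\tag{7}$$

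*All constants and error bounds depend only on $A$.*

*Proof.* We claim that $|t-t'|=O(\|\Gamma(t)-\Gamma(t')\|)$ whenever this norm is small enough. For $|t|\le3$, apply $v_0^*$. Otherwise let $j$ be an integer nearest to $t$. By (6),
$$\langle v_j^*,\Gamma(t)\rangle\ge\beta(1/2),\qquad\langle v_j^*,\Gamma(t')\rangle\le\beta(t'-j)+3\kappa.$$
This forces $|t'-j|\le3/4$. On $[j-3/4,j+3/4]$, the function $\langle v_{j+1}^*-v_{j-1}^*,\Gamma\rangle=c_{j+1}-c_{j-1}$ has a uniformly positive derivative. The claim follows. We also see that $\langle\Gamma^*,\Gamma'\rangle=\sum_j(c_j')^2$ is bounded away from zero.

Consequently $t\mapsto\langle\Gamma^*(t),x-\Gamma(t)\rangle$ has a uniformly negative derivative as long as $x$ is near $\Gamma(t)$. If $\rho$ is small and $\|x-\Gamma(t_0)\|<\rho$, this function has exactly one zero $\theta(x)$ in an interval of fixed length about $t_0$, and $\theta(x)=t_0+O(\rho)$. By the claim, the zero does not depend on $t_0$. The implicit function theorem gives smoothness and
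$$D\theta(x)w=\frac{\langle\Gamma^*(\theta),w\rangle}{\langle\Gamma^*(\theta),\Gamma'(\theta)\rangle-\langle(\Gamma^*)'(\theta),\nu\rangle},$$
from which the bounds on all derivatives follow.

For $|t|<1/2$ we have $\Gamma=hv_0$ and $\Gamma^*=h'v_0^*$, which proves (a). In (b), $w=-\nu\pm\tau\Gamma'(\theta)+O(\tau^2)$ and $\langle\Gamma^*(\theta),\nu\rangle=0$. Hence $D\theta(x)w=\pm\tau+O(\tau^2)$ and $D\nu(x)w=-\nu+O(\tau^2)$. Finally, $\tau^2=o(\eta)$ and $\eta=o(\tau)$. □

**Proposition 4.4.** *Let $C$ have separated cycles, let (6) hold, and let $\Omega$ be convex with $\Gamma(\mathbb R)\subset\Omega\subset B(0,R)$. Then there is a Lipschitz $f$ satisfying (5). If $X$ is a Hilbert space, $f$ is smooth with every derivative bounded on bounded sets. The number $\varepsilon_0$ and the bounds for $f$ on $\Omega$ depend only on $C$, $k^0$, $A$ and $R$.*

*Proof.* We may assume that $p=0$ and that $\gamma_\pm$ are smooth and periodic. Choose $a>0$ such that, for all $t$,
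$$\varphi_P(\gamma_-(t))\le-a,\qquad\varphi_P(-\gamma_+(t))\le-a,\qquad\varphi(y,\gamma_\pm'(t))\le-a\ \text{ if }|y-\gamma_\pm(t)|\le a.\tag{8}$$
Fix a smooth $\chi_0$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, has positive derivative on $(1,2)$, and is concave near $2$. Put $d:=\|\nu\|$ on $U$.

To estimate $f^\circ(x;w)$, take sequences $x_i\to x$ and $t_i\downarrow0$ that realize the upper limit. Pass to a subsequence along which the difference quotients of the finitely many scalar functions below converge, and denote their limits by dots. These limits obey the product rule and the chain rule with $C^1$ outer functions. If $u$ is an $X$-valued $C^1$ map, then
$$u(x_i+t_iw)=(1-t_i)u(x_i)+t_i\big(Du(x)w+u(x)+o(1)\big).$$
So the limit for $\|u\|$ differs from $-\|u(x)\|$ by at most $\|Du(x)w+u(x)\|$. We use this for $u=\nu$ and for the identity.

*Step 1: the outer map.* Since $\Gamma$ is bounded and equals $hv_0$ near $0$, there is $A_1$ with $\|\Gamma\|^2\le(A_1-1)h^2$. Define
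$$\psi(s):=\int_0^s\chi_0(1+s')\,ds',\qquad W(x):=\xi(x)^2-1+\psi\big(\|x\|^2-A_1\xi(x)^2\big).$$
Then $W\ge-1$. Moreover $W=\xi^2-1$ on the curve and within a fixed distance of $\{\Gamma(t)\mid|t|\ge1/4\}$. For $w=-x$ and $s=\|x\|^2-A_1\xi^2$ we have
$$\dot W=-2\xi^2-2s\psi'(s).$$
This is nonpositive, and it is bounded away from zero outside each neighborhood of the origin.

For $\Theta\ge0$ let $\zeta(t):=\int_0^{|t|}\chi_0(s-\Theta)\,ds$. Put
$$q:=\gamma_+(0)+\big(1-\chi_0(4d/\rho)\big)\big(\gamma_+(-\zeta(\theta))-\gamma_+(0)\big)$$
on $U$, and $q:=\gamma_+(0)$ elsewhere. Then $\varphi_P(-q)\le-a$, and $q$ has a Lipschitz constant independent of $\Theta$.

For $w=-x$ we have $\dot q=0$ unless $x\in U$, $d\le\rho/2$ and $|\theta|\ge1$. In that case $|\xi|\ge h(1)-\kappa/2\ge1/2$, so $\dot W\le-1/2$. We can therefore fix $K>0$, independently of $\Theta$, such that $L|\dot q|\le\frac12aK|\dot W|$ on $\Omega$. The map $G:=e^{KW}q$ then satisfies
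$$\varphi_P(\dot G)\le\tfrac12aKe^{-K}\dot W\qquad\text{for }w=-x.\tag{9}$$

Along the curve,
$$g(t):=G(\Gamma(t))=e^{K(h(t)^2-1)}\gamma_+(-\zeta(t)).$$
Fix $\Theta$ so large that $|g(t)-\gamma_+(-\zeta(t))|\le a/2$ for $|t|\ge\Theta$. Note that $\zeta'=0$ for $|t|\le\Theta$. Differentiating and using (8), we obtain for $|t|\ge1/4$ and $|y-g(t)|\le a/2$ that
$$\varphi\big(y,-\operatorname{sgn}(t)g'(t)\big)\le-ae^{-K}\big(2K|h|h'+|\zeta'|\big)\le-a_1.\tag{10}$$
Here $a_1>0$ is a constant, because $|\zeta'|=1$ for $|t|\ge\Theta+2$.

*Step 2: the objective.* For $0<\eta<\rho/8$ put $\chi:=\chi_0(d/\eta)$ and
$$f:=(1-\chi)\gamma_-(\theta)+\chi G\ \text{ on }U,\qquad f:=G\ \text{ elsewhere}.$$
The cutoffs are constant near $d=0$ and near the boundary of $U$. So $f$ has the stated regularity. By (8), $\varphi_P(\gamma_-(\theta)-G)\le-a$. Whenever $\dot\chi\le0$, it follows that
$$\varphi(f,\dot f)\le(1-\chi)\varphi\big(f,\dot\theta\gamma_-'(\theta)\big)+\chi\varphi(f,\dot G)+a\dot\chi.\tag{11}$$

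In the tube $\{d\le2\eta\}$ we shall use the directions in (7) and, if $|\theta|<1/4$, the direction $-x$. For the latter, Lemma 4.3(a) gives $\dot d=-d$ and $|\dot\theta|=|h|/h'\le1$. For the former, $\dot d=-d+o(\eta)$. Thus, for small $\eta$, all these directions satisfy
$$|\dot\theta|\le1,\qquad\dot\chi\le-\tfrac12\chi_0'(d/\eta)\le0.$$

Let $M$, independent of $\eta$, bound $|G-\gamma_-(\theta)|$ and $L|\gamma_-'|$ in the tube, and also $L|\dot G|/\tau$ for the directions in (7). Choose $\lambda\in(0,1/2)$ such that $\lambda M\le a/8$ and
$$M(1-\chi_0)\le\tfrac a2\chi_0'\qquad\text{wherever }\chi_0\ge1-\lambda.$$
This is possible because $1-\chi_0(s)\le(2-s)\chi_0'(s)$ for $s$ just below $2$. If $\chi\ge1-\lambda$, the first and third terms in (11) now have a nonpositive sum.

*Step 3: descent at every point.* We take $\eta$ small and distinguish four cases for $x\in\Omega$.

*Case 1: $x\in U$ and $\chi\le\lambda$.* Take $z=\Gamma(\theta+\tau)$. Then $|f-\gamma_-(\theta)|\le a$ and $\dot\theta\ge\tau/2$. By (8), the right side of (11) is at most $-a\tau/4+\lambda M\tau\le-a\tau/8$.

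*Case 2: $x\in U$ and $\lambda<\chi<1-\lambda$.* Take the same $z$. The first two terms in (11) are $O(\tau)$. The third is bounded above by a negative constant independent of $\eta$.

*Case 3: $x\in U$, $\chi\ge1-\lambda$, $d\le2\eta$ and $|\theta|\ge1/4$.* Take $z=\Gamma(\theta-\operatorname{sgn}(\theta)\tau)$. On a ball of fixed radius about $\Gamma(\theta)$, the map $G$ is smooth with uniformly bounded derivatives. By (7),
$$\dot G=-\operatorname{sgn}(\theta)\tau g'(\theta)+o(\tau).$$
Also $|f-g(\theta)|\le\lambda M+O(\eta)\le a/2$. By (10), the right side of (11) is at most $-a_1\tau/4$.

*Case 4: all other points.* Take $z=0=\Gamma(0)$. Either $f=G$ near $x$, or $x$ is in the tube with $\chi\ge1-\lambda$ and $|\theta|<1/4$. In both situations (9) gives $\varphi(f,\dot f)\le\frac14aKe^{-K}\dot W$. These points avoid a fixed neighborhood of the origin, where $\chi=0$, so the bound is uniformly negative.

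Once $\eta$ is fixed, the four cases give (5). □

*Proof of Theorem 4.2.* The compact case is Lemma 2.3(d). Otherwise $\Omega$ contains a sequence $(x_i)$ whose mutual distances are bounded away from zero. Let $\bar x\in\Omega$ be the limit of a weakly convergent subsequence if there is one, and any point of $\Omega$ if there is none. After removing at most one term, the vectors $x_i-\bar x$ are bounded away from zero.

A bounded set that is bounded away from zero contains a basic sequence unless its weak closure is weakly compact and omits $0$ [1, Theorem 1.5.6]. By the choice of $\bar x$ and the Eberlein–Šmulian theorem, $\{x_i-\bar x\}$ contains a basic sequence. Relabel it as $(5v_j)_{j\in\mathbb Z}$. The coefficient functionals of $(v_j)$ are uniformly bounded, and their Hahn–Banach extensions satisfy (6).

The coefficients in $v_0+\Gamma(t)$ are nonnegative and have sum at most $5$. Hence $\bar x+v_0+\Gamma(t)\in\Omega$. Move the origin to $\bar x+v_0$ and apply Proposition 4.4. □

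For two classes of structures, a single cycle already implies separated cycles.

**(M)** Either $C(y)\subset C(y+tk^0)$ for all $y$ and all $t\ge0$, or this inclusion holds for all $y$ and all $t\le0$.

**(W)** $C(y)=\{v\mid\langle\ell(y),v\rangle\ge0\}$, where $\ell$ is $C^1$ and $\langle\ell,k^0\rangle=1$.

**Corollary 4.5** (Dichotomy). *Assume (M) or (W). Exactly one of the following holds.*

(i) *$C$ has no cycle. On every closed set, every bounded Lipschitz objective has $\delta$-Ekeland points for all $\delta>0$.*

(ii) *$C$ has separated cycles. A closed bounded convex set has $\varepsilon$-stationary points for all Lipschitz objectives and all $\varepsilon>0$ iff it is compact.*

*Under (W), alternative (i) holds iff $D\ell(y)$ is symmetric as a bilinear form on $\ker\ell(y)$ for every $y$.*

*Proof.* By Theorems 3.1 and 4.2, only the assertions about cycles need proof. Assume (M) and let $\gamma$ be a cycle. Then $\gamma+tk^0$ is a cycle for all $t$ of one sign. For large $|t|$, the point $p=\gamma(0)+tk^0/2$ separates the two.

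Assume (W), so that $\varphi(y,v)=\langle\ell(y),v\rangle$. The symmetry condition is the Frobenius condition for $\ker\ell$ [13, Chapter VI]. Suppose that it holds. Since $|\ell|\le L$, the integral manifolds are entire graphs over a complement of $\mathbb Rk^0$. Let the one through $y$ meet $\mathbb Rk^0$ at $u(y)k^0$. Then $u$ is $C^1$ and $\nabla u$ is a positive multiple of $\ell$, so there is no cycle.

If symmetry fails at $y_0$, there are $e,e'\in\ker\ell(y_0)$ such that, for $w(t):=e\cos t+e'\sin t$, the function $F:=\langle D\ell(y_0)w,w'\rangle$ has mean $\bar F<0$. Let $s$ be periodic with $s'=\bar F-F$. The curve $\gamma:=y_0+rw+r^2sk^0$ satisfies
$$\langle\ell(\gamma),\gamma'\rangle=r^2\bar F+o(r^2).$$
So every neighborhood of $y_0$ contains a cycle. The same applies to $y_0\pm tk^0$ for small $t>0$, and $p=y_0$ separates small cycles near these two points. □

**Example 4.6.** Let $m=3$, $k^0=e_3$ and
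$$C(y):=\{v\mid v_3+v_2\sin y_1\ge\tfrac12|(v_1,v_2)|\}.$$
These cones are pointed and satisfy (A2) and (M). Let $c$ traverse the boundary of $[-\pi/2,\pi/2]\times[0,4]$ clockwise in unit time. The function $F:=c_2'\sin c_1+\frac12|c'|$ has integral $\pi-4<0$. Adding a third coordinate with derivative $\pi-4-F$ gives a cycle. So alternative (ii) occurs with three objectives, and this number is minimal by Proposition 3.2.

**Remark 4.7.** 1. By Lemma 2.3, the objective in (5) has no $\varepsilon k^0$-minimal and no $\varepsilon k^0$-nondominated solution for small $\varepsilon$. For small $\delta$, no $x$ is a local solution of either kind for $f+\delta\|\cdot-x\|k^0$.

2. By (1) and (2), property (5) persists, with $\varepsilon_0/2$, under perturbations of $f$ that are small in supremum norm and Lipschitz constant near $\Omega$. Hence no other choice of such perturbations restores the principle.

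3. Outside (M) and (W), a single cycle does not imply separated cycles, by Example 3.5 and Theorems 3.4 and 4.2. We do not decide the convex case for structures that have a null-homotopic cycle in $V$ but no separated cycles.

## 5 Applications to necessary optimality conditions

Let $\partial_M$ and $N$ denote the limiting subdifferential and normal cone [17]. Put
$$\Lambda(y):=\{y^*\mid\langle y^*,k^0\rangle=1,\ \langle y^*,v\rangle\ge0\text{ for all }v\in C(y)\}.$$
This is the subdifferential of $\varphi(y,\cdot)$ at $0$. We consider the approximate multiplier rule
$$x\in\Omega,\qquad y^*\in\Lambda(f(x)),\qquad0\in\partial_M\langle y^*,f\rangle(x)+N(x;\Omega)+\delta B_{X^*}.\tag{12}$$

**Corollary 5.1.** *Let $X$ be an Asplund space.*

(a) *If $C$ has no cycle and $f$ is Lipschitz, or if the hypotheses of Theorem 3.4 hold, then (12) is solvable for every $\delta>0$.*

(b) *If $C$ has separated cycles and $\Omega$ is bounded, convex and noncompact, then there is a Lipschitz $f$ for which (12) is unsolvable for all small $\delta$.*

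*Proof.* (a) A $\delta$-Ekeland point $x$ locally minimizes $\varphi(f(x),f(\cdot)-f(x))+\delta\|\cdot-x\|$ over $\Omega$. The sum and chain rules for Lipschitz functions [17, Theorem 3.36 and Corollary 3.43] give (12).

(b) Limiting subgradients are Clarke subgradients. So (12) implies $f^\circ(x;z-x)\ge-\delta\|z-x\|$ for all $z\in\Omega$, which contradicts (5) for small $\delta$. □

On the unit ball of $\mathbb R^n$, stationary points always exist by Lemma 2.3(d). The construction of Section 4 shows that they can be hard to find. A *query* at a point of the ball returns the value and all derivatives of $f$ there.

**Theorem 5.2.** *Let $C$ have separated cycles. There are positive constants $\varepsilon_0,c,M_0,M_1,\dots$, independent of $n$, with the following property. Let $n$ be large and $\Omega$ be the Euclidean unit ball of $\mathbb R^n$. For every randomized algorithm making at most $e^{cn}$ queries, there is a smooth $f$, with $\|D^if\|\le M_i$ on $\Omega$ for all $i\ge0$, on which it returns an $\varepsilon_0$-stationary point with probability at most $e^{-cn}$.*

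*Proof.* Again let $p=0$. Fix a unit vector $u_0$ and mutually orthogonal subspaces $H_0,\dots,H_3$ of $u_0^\perp$ of dimension $n':=\lfloor(n-1)/4\rfloor$. For $j\ne0$, choose $u_j$ independently and uniformly on the unit sphere of $H_{j\bmod4}$. Put $v_j:=u_j/4$ and $v_j^*:=4u_j$, so that $\Gamma$ lies in $\Omega$. For fixed $x\in\Omega$ and $j\ne0$, the spherical cap estimate [2, Lemma 2.2] gives
$$\Pr(\langle u_j,x\rangle\ge\kappa)\le e^{-n'\kappa^2/2}.\tag{13}$$
Hence (6) holds for $|i|,|j|\le N+5$, except with probability $O(N^2)e^{-n'\kappa^2/2}$.

On this event, the proof of Lemma 4.3 defines $\theta$ and $d$ on the $\rho$-neighborhood of $\Gamma([-N-2,N+2])$. The formulas and estimates of Proposition 4.4 are local and apply there with the same constants. Let $f_*:=e^{KW}\gamma_+(0)$, and put
$$f_N:=f_*+\big(1-\chi_0(|\theta|-N+1)\big)(f-f_*)$$
on this neighborhood and $f_N:=f_*$ elsewhere. The map $f_N$ is smooth, with bounds independent of $n$ and $N$. It depends only on the $u_j$ with $|j|\le N+5$.

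For integers $2\le i\le N$ consider the closed sets
$$Z_i:=\{d\le\rho/2,\ i\le|\theta|\le N+1\}.$$
Outside $Z_i$ we have $f_N=f_i$. Outside $Z_N$, the map $f_N$ agrees locally either with $f$ or, away from the origin, with $f_*$, to which (9) also applies. So all $\varepsilon_0$-stationary points of $f_N$ lie in $Z_N$. If $x\in Z_i$ and $j$ is an integer nearest to $\theta(x)$, then $\langle v_j^*,x\rangle\ge\beta(1/2)-\kappa/2\ge4\kappa$. Thus
$$x\in Z_i\ \Longrightarrow\ \langle u_j,x\rangle\ge\kappa\ \text{ for some }j\text{ with }i\le|j|\le N+1.\tag{14}$$

Count the output as a last query, let $T$ be the total number of queries, and put $N:=6T$. Consider a modified run in which the $s$-th query $x_s$ is answered by $f_{6s}$, or by $f_*$ if $f_{6s}$ is undefined. In this run, $x_s$ is independent of all $u_j$ with $|j|\ge6s$.

By (13) and (14), except with probability $O(T^2)e^{-n'\kappa^2/2}$, the map $f_N$ is defined and $x_s\notin Z_{6s}$ for every $s$. In that case the modified run coincides with the run on $f_N$, and its output is not $\varepsilon_0$-stationary. Take $c:=\kappa^2/32$ and average over the instances $f_N$. □

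**Remark 5.3.** No such lower bound holds without cycles, in particular for $m\le2$. Pass to a successor, as in the proof of Theorem 3.4, whenever the current point is not $\varepsilon$-stationary. By property (i) in that proof, the resulting objective values are uniformly separated. The number of queries is therefore bounded in terms of $C,k^0,\varepsilon,M_0,M_1,M_2$ alone.
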